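# Least Specialization Can Need Nearly $3^n$ Rules Under Every Transition Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** LF1T with least specialization learns all prime rules of a Boolean network by reading its state transitions one at a time. The order of the transitions does not affect the output, but it does affect the programs held along the way. We ask whether a small output guarantees that some ordering keeps these programs small. It does not. For every $\varepsilon>0$ and all large $n$, there is a network on $n$ variables with $O_\varepsilon(n)$ prime rules, each of length $O_\varepsilon(1)$, on which every ordering of the $2^n$ transitions makes the algorithm hold $(3-\varepsilon)^n$ rules at once. The base $3$ is optimal, since there are only $3^n$ rule bodies. The same networks force $5.6^n$ subsumption tests in the published algorithm. In contrast, when a head depends on at most $d$ variables, the lexicographic ordering keeps at most $(n+1)3^d$ rules for it.

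**Keywords:** Boolean networks, learning from interpretation transition, prime implicants, incremental algorithms, lower bounds, Inductive Logic Programming

## 1 Introduction

Learning from interpretation transition (LFIT) builds a normal logic program (NLP) from the observed state changes of a dynamical system [10]. Ribeiro and Inoue [13] gave a top-down algorithm for this task, **LF1T** with least specialization. It starts from facts and specializes each rule that a transition contradicts. Its output is the *complete prime NLP*, the set of all consistent rules with minimal bodies. Learning by specialization was later extended to other update semantics [12]. The experiments of [13] show that running time is sensitive to the order of the transitions, and the search for an ordering heuristic is left there as future work.

In this paper we ask a prior question: *if the complete prime NLP is small, does a good ordering exist at all?* We let the ordering be chosen with full knowledge of the network, at no cost, and separately for each head. Even so, the answer is negative. For every $\varepsilon>0$, there are networks with a complete prime NLP of size $O_\varepsilon(n)$ for which every ordering of the complete set of transitions produces an intermediate program of $(3-\varepsilon)^n$ rules. Thus the best ordering with a linear output has the same worst-case growth rate as the worst ordering with an arbitrary output. The construction is asymptotic, its constants are very large, and one of its components is chosen at random. We also give upper bounds for the lexicographic ordering, which is good whenever the in-degree is bounded.

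Large intermediate results are known in related settings. The general boundary of a version space [11] can be exponential in the number of examples [8], which led Hirsh [9] to avoid storing it. Lower bounds valid for every ordering were proved by Bremner [2] for incremental convex hulls and by Takata [14] for Berge multiplication, the monotone counterpart of least specialization. Elbassioni [7] recently raised the latter bound to $L^{\Omega(\sqrt{\log L/\log\log L})}$, where $L$ is the combined size of input and output, by examining the family held just before the last step. Our input has size $2^n$, so we measure memory against $n$ and the output size, and the two kinds of bound are not directly comparable. In our setting, an argument about the last step cannot exceed the output size by more than $2^n$ rules (Section 3). The new ingredient is a lower bound for *arbitrary* exponentially large sets of unread transitions.

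Functions with $\Omega(3^n/n)$ prime implicants are classical [6, 3], and we use their implicants as building blocks. They already contradict the $O(2^n)$ memory estimate in Theorem 6 of [13], because their output is large. Our result shows that this estimate, and the $O(n\cdot4^n)$ time estimate of the same theorem, fail even with a linear output and an optimal ordering. The proofs are collected in the appendix.

## 2 Background

We fix a Herbrand base of $n$ atoms and write an interpretation, or *state*, as a word in $\{0,1\}^n$. The *weight* of a binary word is its number of ones. A Boolean network assigns to each atom a function $f:\{0,1\}^n\to\{0,1\}$ that gives its next value. The input of the learner is always the set of all $2^n$ synchronous transitions.

Rules with different heads do not interact, so we consider one head with function $f$. The states of $Z=f^{-1}(0)$ are called *negative*. We write a rule body as a word in $\{0,1,*\}^n$, where $*$ stands for an absent variable. We identify it with the set of states that satisfy it, called a *cube*.

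**Definition 1 (Prime bodies).** *For $S\subseteq\{0,1\}^n$, let $\Pi(S)$ be the set of inclusion-maximal cubes disjoint from $S$. The members of $\Pi(Z)$ are the **prime implicants** of $f$, and $m(f)$ is their number.*

We use two facts about **LF1T** with least specialization.

1. After any sequence of transitions, the bodies held for our head are exactly $\Pi(S)$, where $S$ is the set of negative states read so far [13, Theorem 5].
2. Each negative state causes a call of the procedure **Specialize**, which begins by making a subsumption test on every rule of the current program [13, Algorithms 1 and 2].

The memory bounds use only the first fact, so they apply to any implementation that lists its rules explicitly.

## 3 Ordering the Transitions

**Definition 2 (Peak).** *Let $\prec$ be an ordering of the states, and let $S_t$ be the set of negative states among the first $t$. We define*

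$$\mathrm{peak}(f,\prec)=\max_t|\Pi(S_t)|,\qquad \mathrm{peak}(f)=\min_{\prec}\mathrm{peak}(f,\prec).$$

Clearly $m(f)\le \mathrm{peak}(f)\le 3^n$. No ordering heuristic, adaptive or not, can do better than $\mathrm{peak}(f)$.

*Example 1.* Let $n$ be even and $f=(x_1\oplus x_2)\vee\dots\vee(x_{n-1}\oplus x_n)$, so that $m(f)=n$. Let $z$ be the last negative state of an ordering. Choose one variable in each pair and fix it to its value in $z$. The resulting cube meets $Z$ only in $z$, and dropping any literal lets in another negative state. All these cubes therefore belong to $\Pi(Z\setminus\{z\})$, and $\mathrm{peak}(f)\ge2^{n/2}$.

This kind of argument has a limit. A member of $\Pi(Z\setminus\{z\})$ either belongs to $\Pi(Z)$ or is one of the $2^n$ cubes containing $z$. More generally, $|\Pi(S)|\le m(f)+2^n|Z\setminus S|$ for all $S\subseteq Z$. To approach $3^n$ with a small output, we must look at a moment when exponentially many negative states are unread, and the ordering is free to decide which ones.

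## 4 A Function With No Good Ordering

Fix an integer $a\ge2$ and put $b=3a$ and $D=\lceil24\,b\ln b\rceil$. For an integer $k\ge 2D$, let

$$N=bk,\qquad n=b^2N.$$

We divide the $n$ variables into $N$ *cells*, and each cell into $b$ *blocks* of $b$ variables.

**Definition 3 (Cell types).** *In a given state, a block is **outer** if its weight is below $a$ or above $2a$. A cell is:*

- ***wild*** *if it has at least two outer blocks;*
- ***marked*** *if one block, called its **mark**, has weight $a-1$ or $2a+1$, and the other blocks either all have weight $a$ (**level** $0$) or all have weight $2a$ (**level** $1$);*
- ***dead*** *otherwise.*

*Example 2.* Let $a=2$. Cells with block weights $(2,2,1,2,2,2)$ and $(4,4,1,4,4,4)$ are marked on their third block and have levels $0$ and $1$. The weights $(2,5,1,2,3,2)$ give a wild cell. The weights $(2,3,1,2,2,2)$ and $(2,2,2,2,2,2)$ give dead cells.

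The level of each cell will be dictated by the positions of the marks in a few cells. A set *separates* a pair if it contains exactly one element of the pair.

**Definition 4 (Reading system).** *A **reading system** gives each cell $i$ a set $R_i$ of at most $D$ cells and a set $\Gamma_i$ of blocks lying in the cells of $R_i$. It is **sensitive** if the following holds. Whenever we choose $k$ distinct cells and a pair of distinct blocks in each, there are fewer than $k$ cells $i$ such that $\Gamma_i$ separates none of the $k$ pairs.*

**Theorem 1 (Existence).** *A sensitive reading system exists.*

We fix one for the rest of this section.

**Definition 5 (The function $f_{b,k}$).** *A state is negative for $f_{b,k}$ if and only if:*

1. *no cell is dead; and*
2. *whenever a cell $i$ and all cells of $R_i$ are marked, the level of $i$ equals the number of marks in $\Gamma_i$ modulo $2$.*

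*We call this parity the **prescribed level** of $i$. The **core** $K$ is the set of negative states in which every cell is marked.*

Overlapping constraints usually combine into long prime implicants. The wild cells prevent this. A cube that allows two positions for the mark of a cell also allows the cell to be wild, which switches off every constraint involving it.

**Theorem 2 (Small output).** *The function $f_{b,k}$ has at most $N\,3^{b^2(D+1)}$ prime implicants, and each has at most $b^2(D+1)$ literals.*

### 4.1 The Cost of Unread States

Put

$$\gamma=3/2^{2/3}=1.8898\ldots,\qquad \eta=\frac{n\ln b}{b}=bN\ln b .$$

For large $b$, the core has roughly $\gamma^n$ states. The next theorem says that once its unread part is small enough, each unread core state costs roughly $2^{2n/3}$ rules. Note that $\gamma^n2^{2n/3}=3^n$.

**Theorem 3 (Cost of unread states).** *Let $S$ be any set of negative states of $f_{b,k}$ such that $|K\setminus S|\le\gamma^ne^{-60\eta}$. Then*

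$$|\Pi(S)|\ \ge\ 2^{2n/3}\,e^{-3\eta}\,|K\setminus S|.$$

The idea is as follows. Each unread core state lies in about $2^{2n/3}$ cubes that contain no other negative state. These cubes avoid $S$, but many of them might be subsumed by the same rule. A rule much more general than such a cube allows many marks to move. Moving marks changes prescribed levels almost everywhere, and the resulting core states must be unread too, since the rule covers them. An entropy inequality shows that a small unread set cannot contain all of these states.

## 5 Complexity of Least Specialization

Along any ordering, $|K\setminus S_t|$ falls from $|K|$ to $0$ in steps of at most one. It therefore passes through the values for which Theorem 3 is strongest.

**Theorem 4 (No good ordering).** *For every $\varepsilon\in(0,1)$ there is a constant $c$ such that, for all large $n$, some function $f$ of $n$ variables has the following properties.*

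1. *It has at most $cn$ prime implicants, each with at most $c$ literals.*
2. *Under every ordering, there are at least $1.88^n$ consecutive calls of **Specialize** for its head that each begin with at least $(3-\varepsilon)^n$ rules for that head.*

*In particular $\mathrm{peak}(f)\ge(3-\varepsilon)^n$. The same bounds hold if further variables, ignored by $f$, are added.*

To obtain a network, give $f$ to one atom and make all other atoms constantly true. The complete prime NLP then has at most $(c+1)n$ rules. We may always take $\varepsilon\le0.01$, so the algorithm of [13] makes at least $(1.88\cdot2.99)^n\ge5.6^n$ subsumption tests on this network, whatever the ordering.

## 6 Evaluation of the Lexicographic Ordering

We now bound what the lexicographic ordering, written $\mathrm{lex}$, achieves. It requires no knowledge of the network and serves all heads at once.

**Theorem 5 (Lexicographic ordering).** *Let $f$ be a function of $n$ variables with at most $m$ prime implicants.*

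1. $\mathrm{peak}(f,\mathrm{lex})\le 2(n+1)\,3^n\,(2/3)^{n/\log_2(2m+2)}$.
2. *If $f$ depends on at most $d$ variables, then $\mathrm{peak}(f,\mathrm{lex})\le(n+1)3^d$.*
3. *For every lexicographic initial segment $I$, the set $f^{-1}(1)\cap I$ contains at most $(n+1)m$ maximal cubes.*

By the last sentence of Theorem 4, no other ordering can lower the base $3$ in part 2.

Part 3 shows that generalization and specialization behave very differently. Consider a bottom-up learner that retains, between transitions, only the prime implicants of the positive states read so far. Under the lexicographic ordering it retains $O_\varepsilon(n^2)$ rules for the function of Theorem 4. Least specialization reaches the same output and needs $(3-\varepsilon)^n$ rules under every ordering.

Part 1 shows that a small output does allow some saving over $3^n$. Our construction limits that saving.

**Theorem 6 (Dependence on the output size).** *There are constants $c_1,c_2>0$ such that, for all large $n$ and $n^2\le m\le2^{\sqrt n}$,*

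$$3^n\exp\!\Big(-c_1n\frac{(\ln\ln m)^{4/3}}{(\ln m)^{1/3}}\Big)\ \le\ \max_{m(f)\le m}\mathrm{peak}(f)\ \le\ 3^n\exp\!\Big(-\frac{c_2\,n}{\ln m}\Big),$$

*where $f$ ranges over the functions of $n$ variables.*

**Table 1.** Worst-case number of rules for one head under least specialization, for large $n$ and $d$.

| Class of functions | Lower bound, best ordering | Upper bound, lexicographic ordering |
|---|---|---|
| $O_\varepsilon(n)$ prime implicants | $(3-\varepsilon)^n$ | $3^{\,n-\Omega(n/\log n)}$ |
| at most $n^2$ prime implicants | $3^{\,n-n/(\log n)^{1/3-o(1)}}$ | $3^{\,n-\Omega(n/\log n)}$ |
| at most $d$ relevant variables | $(3-\varepsilon)^d$ | $(n+1)3^d$ |

## 7 Conclusion and Future Work

A complete prime NLP of linear size does not guarantee a good ordering of the transitions. In the worst case, ordering cannot even lower the base $3$ of the trivial memory bound. Guarantees for least specialization must therefore rest on further structure, and bounded in-degree is one assumption that suffices.

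Two questions remain open. Theorem 6 places the saving in the exponent between $n/\log m$ and about $n/(\log m)^{1/3}$, and we do not know its true order. Also, our bounds count rules, so they leave open how much a good ordering can help an implementation that stores the program in compressed form, for instance as a decision diagram.

## References

1. Ahlswede, R., Gács, P.: Spreading of sets in product spaces and hypercontraction of the Markov operator. Annals of Probability 4(6), 925–939 (1976)
2. Bremner, D.: Incremental convex hull algorithms are not output sensitive. Discrete & Computational Geometry 21(1), 57–68 (1999)
3. Chandra, A.K., Markowsky, G.: On the number of prime implicants. Discrete Mathematics 24(1), 7–11 (1978)
4. Chung, F.R.K., Graham, R.L., Frankl, P., Shearer, J.B.: Some intersection theorems for ordered sets and graphs. Journal of Combinatorial Theory A 43(1), 23–37 (1986)
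5. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
6. Dunham, B., Fridshal, R.: The problem of simplifying logical expressions. Journal of Symbolic Logic 24(1), 17–19 (1959)
7. Elbassioni, K.: Unconditional lower bounds for the Fredman–Khachiyan (and other) algorithms for monotone Boolean duality testing. arXiv:2610.34474 (2026)
8. Haussler, D.: Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. Artificial Intelligence 36(2), 177–221 (1988)
9. Hirsh, H.: Polynomial-time learning with version spaces. In: Proceedings of AAAI (1992)
10. Inoue, K., Ribeiro, T., Sakama, C.: Learning from interpretation transition. Machine Learning 94(1), 51–79 (2014)
11. Mitchell, T.M.: Generalization as search. Artificial Intelligence 18(2), 203–226 (1982)
12. Ribeiro, T., Folschette, M., Magnin, M., Inoue, K.: Learning any memory-less discrete semantics for dynamical systems represented by logic programs. Machine Learning 111 (2022)
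13. Ribeiro, T., Inoue, K.: Learning prime implicant conditions from interpretation transition. In: Inductive Logic Programming (ILP 2014). Springer (2015)
14. Takata, K.: A worst-case analysis of the sequential method to list the minimal hitting sets of a hypergraph. SIAM Journal on Discrete Mathematics 21(4), 936–946 (2007)

## A Appendix

### A.1 Proof of Theorem 1

A sensitive reading system exists when $k\ge2D$.

*Proof.* We use the standard probabilistic argument for expanding graphs. Independently for each cell $i$, draw $D$ cells uniformly with replacement, and let $R_i$ be the set drawn. When a cell is drawn for the first time, put each of its blocks in $\Gamma_i$ independently with probability $1/2$.

Fix a set $V$ of $k$ cells and a pair of distinct blocks in each. Whatever happened earlier, a draw is a new cell of $V$ with probability at least $(k-D)/N\ge1/(2b)$. The pair of that cell is then separated with probability $1/2$. So $\Gamma_i$ separates no pair with probability at most $(1-1/(4b))^D\le b^{-6}$.

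There are at most $\binom Nk b^{2k}\le(eb^3)^k$ choices for $V$ and its pairs, and at most $(eb)^k$ choices for $k$ cells that all fail to separate. The system is thus not sensitive with probability at most $(e^2b^{-2})^k<1$. □

### A.2 Proof of Theorem 2

We show that each prime implicant has all its literals in the cells $\{i\}\cup R_i$ for some $i$. Both bounds follow.

*Proof.* Let $C=C_1\times\dots\times C_N\in\Pi(Z)$, where $C_i$ is the part of $C$ on cell $i$. If some $C_i$ contains only dead words, removing the literals of all other cells keeps the cube disjoint from $Z$. By maximality there are no such literals, and we are done.

Assume now that every $C_i$ contains a word that is not dead. Call $i$ *tame* if $C_i$ contains no wild word. Since $C_i$ is a product over its blocks, at most one block of a tame cell can be outer in $C_i$. Hence a tame $C_i$ contains marked words, and they all have the same mark.

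Call $i$ *active* if $i$ and all cells of $R_i$ are tame. The marks of $R_i$ then prescribe a level for $i$. Suppose that for every active $i$, $C_i$ contains a marked word of the prescribed level. Choose such a word in each active cell, any marked word in the other tame cells, and a wild word in the remaining cells. The resulting state is negative and lies in $C$, a contradiction.

So for some active $i$, $C_i$ has no marked word of the prescribed level. Remove from $C$ all literals outside $\{i\}\cup R_i$. In a negative state of the resulting cube, the cells $\{i\}\cup R_i$ would be neither dead nor wild. They would be marked, with the marks found above, and cell $i$ would have the wrong level. The resulting cube is therefore disjoint from $Z$, and it equals $C$ by maximality. □

### A.3 An Entropy Inequality

A word of $\{0,1,*\}^b$ is *balanced* if each symbol occurs $a$ times. As a cube, it contains one word of weight $a$, one word of weight $2a$, and otherwise only words of intermediate weight. These are the implicants of the classical example [6, 3].

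Let $J$ be a set of blocks and $C$ a cube on their variables. For $s\in\{0,1\}^J$, let $C^s$ be the binary word obtained by replacing every $*$ of block $p$ by $s_p$.

**Lemma 1.** *Let $\ell=b|J|$, and let $F$ be a nonempty set of cubes on $J$ that are balanced on every block. Let $s$ be a random element of $\{0,1\}^J$ whose coordinates are unbiased, but not necessarily independent. If $|\{C^s:C\in F\}|\le L$ for every possible value of $s$, then*

$$\ln\frac{\gamma^\ell}{L}\ \le\ \frac{11}{12}\,\ln\frac{3^\ell}{|F|}.$$

The proof combines a one-letter strong data processing inequality, in the spirit of [1], with the chain-rule argument of Shearer's lemma [4]. We write $\mathrm{KL}$ for relative entropy in natural units, and use its chain rule, its convexity and Pinsker's inequality [5].

*Proof.* Let $\nu$ be the uniform distribution on $\{0,1,*\}$ and $\rho$ any distribution on this set. For $r\in\{0,1\}$, let $\rho^r$ and $\nu^r$ be their images when $*$ is replaced by $r$.

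By the chain rule, $\mathrm{KL}(\rho\|\nu)-\mathrm{KL}(\rho^r\|\nu^r)$ equals $\rho(r)+\rho(*)$ times the relative entropy of $\rho$ conditioned on $\{r,*\}$ with respect to a fair coin. Pinsker's inequality gives

$$\mathrm{KL}(\rho\|\nu)-\mathrm{KL}(\rho^r\|\nu^r)\ \ge\ \tfrac12\,\delta_r^2,\qquad\text{where }\delta_r=\rho(r)-\rho(*).$$

Using $\ln x\le x-1$, we also have

$$\mathrm{KL}(\rho\|\nu)\le3\sum_x\rho(x)^2-1=\delta_0^2+\delta_1^2+(\delta_0-\delta_1)^2\le3(\delta_0^2+\delta_1^2).$$

Together these give

$$\tfrac12\mathrm{KL}(\rho^0\|\nu^0)+\tfrac12\mathrm{KL}(\rho^1\|\nu^1)\ \le\ \tfrac{11}{12}\mathrm{KL}(\rho\|\nu).\tag{1}$$

Now let $C$ be uniform in $F$. Let $\rho_t$ be the conditional law of its $t$-th symbol given the preceding ones. The chain rule gives

$$\sum_{t=1}^{\ell}\mathbb E\,\mathrm{KL}(\rho_t\|\nu)=\ln(3^\ell/|F|).\tag{2}$$

Fix a value of $s$, and write $s(t)$ for its coordinate on the block containing position $t$. Under the product measure $\mu=\bigotimes_t\nu^{s(t)}$, every possible value of $C^s$ has probability $\big((2/3)^{2a}(1/3)^a\big)^{|J|}=\gamma^{-\ell}$. There are at most $L$ such values, so

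$$\ln(\gamma^\ell/L)\ \le\ \mathrm{KL}(\mathrm{law}(C^s)\,\|\,\mu)\ \le\ \sum_{t=1}^{\ell}\mathbb E\,\mathrm{KL}\big(\rho_t^{s(t)}\,\|\,\nu^{s(t)}\big).$$

The second inequality follows from the chain rule and convexity, because the first $t-1$ symbols of $C$ determine those of $C^s$. Finally, average over $s$. Each $s(t)$ is unbiased, so (1) and (2) give the result. □

### A.4 Proof of Theorem 3

Let $T=K\setminus S$. We may assume that $T\neq\emptyset$. Write $|T|=\gamma^ne^{-\Delta}$, so that $\Delta\ge60\eta$. We must show that $|\Pi(S)|\ge3^ne^{-\Delta-3\eta}$. Recall that $b\ge6$ and $e^\eta=b^{bN}$.

*Proof.* **Step 1: many cubes avoid $S$.** The *skeleton* of a core state lists, for each cell $i$, its mark $p_i$ and the word $u_i$ written on that block. There are at most $(b2^b)^N$ skeletons. Fix one that is shared by at least $|T|/(b2^b)^N$ states of $T$. We call the $M=(b-1)N$ blocks other than $p_1,\dots,p_N$ *ordinary*.

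For each $i$, fix a cube $Q_i$ on the block $p_i$ as follows. If $u_i$ has weight $a-1$, replace $a+1$ of its zeros by $*$. If it has weight $2a+1$, replace $a+1$ of its ones by $*$. In both cases $u_i$ is the only outer word of $Q_i$, and $Q_i$ contains words of weights $a$ and $2a$.

A *frame* is a cube that equals $Q_i$ on each $p_i$ and is balanced on every ordinary block. No state of a frame $C$ has a wild cell. In a negative state of $C$, every cell $i$ is therefore marked, carries $u_i$ on its mark $p_i$, and has its prescribed level. This level determines the word on each ordinary block of the cell. Conversely, the state so described is negative. Thus $C$ contains exactly one negative state $z(C)$, a core state with the fixed skeleton.

A word of weight $a$ or $2a$ lies in exactly $\binom{2a}{a}\ge4^a/b$ balanced words. So each core state with the fixed skeleton equals $z(C)$ for $\binom{2a}{a}^M$ frames. Let $\Omega$ be the set of frames with $z(C)\in T$. Since $aM=n/3-aN$, $4^a\le2^b$ and $M+N=bN$,

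$$|\Omega|\ \ge\ \frac{|T|}{(b2^b)^N}\Big(\frac{4^a}{b}\Big)^M\ \ge\ |T|\,2^{2n/3}(4b)^{-bN}\ \ge\ 3^ne^{-\Delta-2\eta}.\tag{3}$$

Every $C\in\Omega$ is disjoint from $S$, because $S\subseteq Z$ and $z(C)\notin S$. Choose $P(C)\in\Pi(S)$ containing $C$. We say that $C$ *opens* cell $i$ if $P(C)$ differs from $C$ on some ordinary block of $i$. On such a block, $P(C)$ strictly contains a balanced word, so it contains a word of weight $a-1$ or $2a+1$.

**Step 2: fewer than half of the frames of $\Omega$ open $k$ or more cells.** Suppose the contrary. For each such frame, select $k$ opened cells and, in each, an ordinary block on which $P(C)$ differs from $C$. There are at most $b^N$ possible selections. Hence one selection, consisting of a set $V$ of $k$ cells and blocks $p'_j$ for $j\in V$, is shared by a family $F\subseteq\Omega$ with

$$|F|\ \ge\ |\Omega|/(2b^N)\ \ge\ 3^ne^{-\Delta-3\eta}.\tag{4}$$

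For $X\subseteq V$, place the mark of cell $j$ on $p'_j$ if $j\in X$, and on $p_j$ otherwise. Let $\sigma_i(X)$ be the level that these marks prescribe for cell $i$. For $C\in F$, define a state $z_X(C)$ as follows.

- In a cell $i\notin X$, write $u_i$ on $p_i$.
- In a cell $i\in X$, write on $p'_i$ a word of weight $a-1$ or $2a+1$ allowed by $P(C)$. Write on $p_i$ a word of $Q_i$ of weight $a(1+\sigma_i(X))$.
- On every remaining block of each cell $i$, take the balanced word of $C$ and replace $*$ by $\sigma_i(X)$.

All cells of this state are marked and have their prescribed levels, so it belongs to $K$. It also lies in $P(C)$, which is disjoint from $S$. Therefore

$$z_X(C)\in T\qquad\text{for all }C\in F\text{ and }X\subseteq V.\tag{5}$$

Call a cell $i$ *good* if $i\notin V$ and $\Gamma_i$ separates some pair $\{p_j,p'_j\}$ with $j\in V$. By sensitivity, at most $2k$ cells are not good. Let $J$ be the set of ordinary blocks of good cells, and let $\ell=b|J|$. At most $N+2k(b-1)\le3N$ blocks lie outside $J$, so $n-\ell\le3bN$.

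Choose $X\subseteq V$ uniformly at random. The difference $\sigma_i(X)-\sigma_i(\emptyset)$ is, modulo $2$, the number of $j\in X$ whose pair is separated by $\Gamma_i$. Hence $\sigma_i(X)$ is unbiased for every good cell $i$. Define $s\in\{0,1\}^J$ by $s_p=\sigma_i(X)$ for each block $p\in J$ of cell $i$.

Let $F'$ be the set of restrictions to $J$ of the frames of $F$. Then $|F'|\ge3^{\ell-n}|F|$, and (4) gives

$$\ln(3^\ell/|F'|)\le\Delta+3\eta.$$

If $C'\in F'$ is the restriction of $C$, then $(C')^s$ is the restriction of $z_X(C)$. By (5), for each $X$ there are at most $|T|$ such words. Since $\gamma^3=27/4\le b^2$,

$$\ln(\gamma^\ell/|T|)=\Delta-(n-\ell)\ln\gamma\ \ge\ \Delta-2\eta.$$

Lemma 1, applied to $F'$ with $L=|T|$, now yields $\Delta-2\eta\le\frac{11}{12}(\Delta+3\eta)$. This says $\Delta\le57\eta$, which contradicts $\Delta\ge60\eta$.

**Step 3: counting the rules.** At least $|\Omega|/2$ frames of $\Omega$ open fewer than $k$ cells. The cube $P(C)$ determines the opened cells: they are those with an ordinary block on which $P(C)$ is not balanced. It also determines $C$ on all other cells. So at most $3^{b^2k}=3^{bN}$ of these frames share the same $P(C)$. By (3),

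$$|\Pi(S)|\ \ge\ \frac{|\Omega|}{2\cdot3^{bN}}\ \ge\ 3^ne^{-\Delta-3\eta}.\qquad\square$$

### A.5 Proof of Theorem 4

We first treat $f_{b,k}$ with ignored variables added, and then choose $b$ and $k$.

*Proof.* Write $n_0=b^3k$ for the number of variables of $f_{b,k}$, so that $e^\eta=b^{n_0/b}$. Let $f$ be $f_{b,k}$ with any number of ignored variables added. It has the same prime implicants as $f_{b,k}$.

Given an ordering, let $S'_t$ be the projection of $S_t$ on the $n_0$ variables of $f_{b,k}$. Padding a member of $\Pi(S'_t)$ with stars gives a member of $\Pi(S_t)$, so $|\Pi(S_t)|\ge|\Pi(S'_t)|$.

The binomial distribution with parameters $b$ and $1/3$ has its mode at $a$. This gives $\binom ba\ge\gamma^b/(b+1)$. Counting the core states with one skeleton, we obtain

$$|K|\ \ge\ \binom ba^{(b-1)N}\ \ge\ \gamma^{n_0}\big(\gamma(b+1)\big)^{-bN}\ \ge\ \gamma^{n_0}e^{-2\eta}.$$

Let $\tau=\lfloor\frac12\gamma^{n_0}e^{-60\eta}\rfloor$, and assume that $\tau\ge1$. The number $|K\setminus S'_t|$ decreases from $|K|\ge2\tau$ to $0$. It changes only when a negative state is read, and then by at most one. So at least $\tau$ consecutive calls of **Specialize** for our head begin with $\tau<|K\setminus S'_t|\le2\tau$. By Theorem 3, each of them begins with

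$$|\Pi(S_t)|\ \ge\ \tfrac12\,3^{n_0}e^{-63\eta}\ \ge\ \big(3\,b^{-64/b}\big)^{n_0}.\tag{6}$$

Given $\varepsilon$, fix a multiple $b\ge6$ of $3$ such that $3b^{-64/b}>3-\varepsilon$ and $\gamma b^{-60/b}>1.88$. For large $n$, take $k=\lfloor n/b^3\rfloor\ge2D$, so that $0\le n-n_0<b^3$. For all large $n$ we then have $\tau\ge1.88^n$, and the right side of (6) is at least $(3-\varepsilon)^n$. Theorem 2 gives the first property with $c=3^{b^2(D+1)}$. □

### A.6 Proof of Theorem 5

Before any state is read there is one rule. Afterwards $S=Z\cap\{x:x\le v\}$, where $v$ is the last state read and $\le$ is the lexicographic order.

*Proof.* **Part 1.** The set $\{x:x\le v\}$ is the union of $\{v\}$ and the cubes $B_i=v_1\cdots v_{i-1}0*\cdots*$ for which $v_i=1$. For $P\in\Pi(S)$, let its *index* be the first position $j$ at which $P$ has the symbol $1-v_j$, or $n+1$ if there is none. Each earlier position $i$ carries $v_i$ or $*$. So at most $3^n(2/3)^{j-1}$ cubes have index $j$.

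For $j\le n$ there is a second bound. For each $i\le j$ with $v_i=1$ and $P\cap B_i\ne\emptyset$, the cube $P\cap B_i$ avoids $Z$. Choose a prime implicant $G_i$ containing it. Since $B_i$ has no literal after position $j$, every literal of $G_i$ after position $j$ is a literal of $P$.

Let $P'\supseteq P$ keep the first $j$ symbols of $P$ and, after them, only the literals that occur in some $G_i$. Because of position $j$, the cube $P'$ avoids $v$ and every $B_i$ with $i>j$. For $i\le j$, the set $P'\cap B_i$ is empty if $P\cap B_i$ is, and otherwise lies in $G_i$. Hence $P'$ avoids $S$, and $P'=P$ by maximality. So $P$ is determined by its first $j$ symbols and the $G_i$, which leaves at most $(2m+2)^j$ possibilities.

Put $h=n/\log_2(2m+2)\le n$. An index $j\le h$ contributes at most $2^n\le3^n(2/3)^h$ cubes by the second bound. An index $j>h$ contributes at most $\frac32\,3^n(2/3)^h$ by the first. Summing over the $n+1$ indices proves part 1.

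**Part 2.** A nonempty lexicographic final segment $\{y:y\ge w\}$ is closed under changing zeros to ones. Its maximal cubes thus correspond to its coordinatewise minimal words. Each of these is $w$ or has the form $w_1\cdots w_{i-1}10\cdots0$ with $w_i=0$. So a final segment on at most $n$ variables contains at most $n+1$ maximal cubes. By complementing all bits, the same holds for initial segments.

Write $P\in\Pi(S)$ as $P_1\times P_2$, where $P_1$ is the part on the variables on which $f$ depends. There are at most $3^d$ choices for $P_1$. Given $P_1$, the part $P_2$ is a maximal cube of

$$\{y:(z,y)>v\text{ for every }z\in P_1\text{ on which }f\text{ is }0\},$$

where $(z,y)$ is read in the original order of the variables. This set is an intersection of final segments, and hence a final segment. There are thus at most $n+1$ choices for $P_2$.

**Part 3.** A maximal cube of $f^{-1}(1)\cap I$ lies in a prime implicant of $f$ and in a maximal cube of $I$. By maximality it equals their intersection. There are at most $(n+1)m$ such pairs. □

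### A.7 Proof of Theorem 6

Let $n$ be large and $n^2\le m\le2^{\sqrt n}$.

*Proof.* The upper bound follows from part 1 of Theorem 5. The factor $2(n+1)$ is absorbed because $n/\ln m\ge\sqrt n$.

For the lower bound, let $b$ be the largest multiple of $3$ such that $3^{b^2(D+1)}\le\sqrt m$, where $D=\lceil24\,b\ln b\rceil$. Then $b^3\ln b=\Theta(\ln m)$, so

$$b=\Theta\big((\ln m/\ln\ln m)^{1/3}\big).$$

In particular $b\to\infty$ and $b=O(n^{1/6})$. Let $k=\lfloor n/b^3\rfloor=\Omega(\sqrt n)$. For large $n$ we have $k\ge2D$, and the number $\tau$ of A.5 is at least $1$.

Let $f$ be $f_{b,k}$ with ignored variables added to reach $n$. Theorem 2 gives $m(f)\le n\sqrt m\le m$. By (6),

$$\mathrm{peak}(f)\ \ge\ 3^n\exp\!\Big(-b^3\ln3-\frac{64\,n\ln b}{b}\Big).$$

Since $b^3=O(n/b)$ and $(\ln b)/b=O\big((\ln\ln m)^{4/3}/(\ln m)^{1/3}\big)$, the lower bound follows. □
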